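\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}_{\mathcal{E}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A corrected maximum principle with infinite horizon]{A short proof of a corrected sufficient maximum principle for jump diffusions with infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{Primary 93E20; Secondary 49K45, 60H10}

\keywords{Stochastic control; Jump diffusion; Sufficient maximum principle; Transversality; Partial information}

\begin{abstract}
We give a short proof of the sufficient maximum principle of Haadem, {\O}ksendal and Proske for concave Hamiltonians under partial information. We drop two of their hypotheses and add two integrability conditions that their proof uses tacitly. Counterexamples show that the principle is false if either condition is omitted. Under full information we recover the statement as printed, provided that the state is scalar or has no jumps.
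\end{abstract}

\maketitle

\section{Introduction}

This paper is about maximizing
\[
J(u)=E\left[\int_0^\infty f(t,X(t),u(t))\,dt\right]
\]
when the state $X$ is a jump diffusion and the control $u$ must be predictable for a filtration $\mathcal{E}_t$ that may be smaller than the underlying one.

On an infinite horizon the adjoint process $\hat p$ of an optimal pair $(\hat X,\hat u)$ need not tend to zero \cite{Halkin}. Haadem, {\O}ksendal and Proske \cite{HOP} therefore work with the transversality condition $E[\limsup_{t\to\infty}\hat p(t)^T(X(t)-\hat X(t))]\ge0$. Their main result, \cite[Theorem 4.1]{HOP}, says that under this condition and some moment bounds, a control that conditionally maximizes a concave Hamiltonian is optimal.

As printed, that theorem is false. Its proof manipulates two integrals, called $J_1$ and $I_4^\infty$ there, whose existence does not follow from the hypotheses, and we give a counterexample for each. We prove the theorem whenever these two integrals converge absolutely, and in fact under weaker assumptions. Under full information, if the state is scalar or has no jumps, we prove it with nothing added.

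Sufficiency proofs based on concavity and integration by parts go back to Mangasarian \cite{Man}; see \cite{FOS} for jumps and \cite{BO} for partial information. The proof in \cite{HOP} splits $J(u)-J(\hat u)$ into four expectations and differentiates the conditional maximum with respect to the control. It then cancels terms against an It\^o expansion taken under $E[\limsup]$. The extensions \cite{AHOP,AO,DNY} are organized in the same way. Agram and {\O}ksendal \cite[$(H_5)$]{AO} explicitly assume that every term, including the two above, is integrable on bounded time intervals.

We keep the two classical ingredients and remove the steps around them. The cancellation is done once, along each path. This leaves a single drift term $D$, and no expectation is ever taken of the terms that cancel. The same identity shows that the upper limit is a limit. One concavity inequality and monotone convergence then give $E[D]\le0$, so we need no gradient in the control and no moment bound for such a gradient.

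The quantity $D$ is the one in the deterministic criterion of Leitmann and Stalford \cite{LS}. The closest stochastic argument that we know is that of Maslowski and Veverka \cite[Theorem 4]{MV}. They arrive at $D$ in expectation, for discounted diffusions with full information, using weighted $L^2$ estimates. Our concavity inequality is the usual proof that directional derivatives of a concave function are superadditive \cite[\S23]{Roc}. Under full information, differentiability in the control is avoided in \cite[Chapter 3]{YZ} by means of Clarke gradients.

Section 2 fixes the notation, and Section 3 contains the theorem and its whole proof. The counterexamples are in Section 4. Section 5 removes one of the added conditions in dimension one. The existence theorem for backward equations and the necessary principle in \cite{HOP} are separate results, which we neither use nor reprove.

\section{Preliminaries}

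The setting is that of \cite{HOP}. A filtered probability space $(\Omega,\mathcal{F},\{\mathcal{F}_t\},P)$, satisfying the usual conditions, carries an $n$-dimensional Brownian motion $B$ and independent Poisson random measures $N_1,\dots,N_n$ with marks in $\R^n_0=\R^n\setminus\{0\}$. Put $\tilde N_j(dz,dt)=N_j(dz,dt)-\nu_j(dz)dt$. The state $X=X^u$ starts at a fixed point of $\R^n$ and solves
\begin{equation}\label{eq:state}
\begin{split}
dX(t)&=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dB(t)\\
&\quad+\sum_j\int_{\R^n_0}\theta_j(t,X(t-),u(t),z)\,\tilde N_j(dz,dt),
\end{split}
\end{equation}
where $\theta_j$ is the $j$th column of a matrix $\theta$. The coefficients and the real-valued reward $f$ may be random and are adapted, with $\theta$ predictable.

Fix a subfiltration $\mathcal{E}_t\subset\mathcal{F}_t$ and a convex set $U\subset\R^n$. The admissible controls form a given family $\A$ of $U$-valued, $\mathcal{E}_t$-predictable processes for which \eqref{eq:state} has a solution and
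\begin{equation}\label{eq:f}
E\int_0^\infty|f(t,X(t),u(t))|\,dt<\infty .
\end{equation}

Let $\hat u\in\A$ have state $\hat X$. For processes $(\hat p,\hat q,\hat r)$ we write the Hamiltonian as a random function on $\R^n\times U$:
\begin{align*}
H_t(x,v)&=f(t,x,v)+b(t,x,v)^T\hat p(t)+\tr\big(\sigma(t,x,v)^T\hat q(t)\big)\\
&\quad+\sum_j\int_{\R^n_0}\theta_j(t,x,v,z)^T\hat r_j(t,z)\,\nu_j(dz).
\end{align*}
It is assumed differentiable in $x$, and the adjoint equation is
\begin{equation}\label{eq:adj}
d\hat p(t)=-\nabla_xH_t(\hat X(t),\hat u(t))\,dt+\hat q(t)\,dB(t)+\sum_j\int_{\R^n_0}\hat r_j(t,z)\,\tilde N_j(dz,dt).
\end{equation}
Solutions are c\`adl\`ag and enter stochastic integrands through their left limits. As usual for It\^o integrals, the stochastic integrands in \eqref{eq:state} and \eqref{eq:adj} are a.s.\ square integrable on bounded time intervals.

The conditional maximum condition is
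\begin{equation}\label{eq:max}
E[H_t(\hat X(t),\hat u(t))\mid\mathcal{E}_t]=\max_{v\in U}E[H_t(\hat X(t),v)\mid\mathcal{E}_t].
\end{equation}
The conditional expectations are understood as finite integrals against the conditional law given $\mathcal{E}_t$, for all $v$ at once. This is how they are used in \cite{HOP}, where they are differentiated at $v=\hat u(t)$. In particular, any $\mathcal{E}_t$-measurable $U$-valued random variable may be substituted for $v$.

For a second control $u\in\A$, the prefix $\delta$ means the value along $(X,u)$ minus the value along $(\hat X,\hat u)$. Suppressing the arguments $t$ and $z$, we put
\[
Y=X-\hat X,\qquad Z=\hat p^TY,\qquad W_j=\delta\theta_j^T\hat r_j,\qquad
D=\delta H-\nabla_xH_t(\hat X,\hat u)^TY .
\]
We write $D^+$ and $D^-$ for the positive and negative parts of $D$.

\section{Sufficient conditions with partial information and infinite horizon}

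\begin{theorem}[Sufficient maximum principle]\label{thm:main}
Let $\hat u\in\A$ and let $(\hat p,\hat q,\hat r)$ solve \eqref{eq:adj}. Suppose that for a.e.\ $t$, almost surely, $H_t$ is concave in $(x,v)$ and \eqref{eq:max} holds. Suppose that every $u\in\A$ satisfies the transversality condition
\begin{equation}\label{eq:tv}
E\Big[\limsup_{t\to\infty}Z(t)\Big]\ge0
\end{equation}
and the integrability conditions
\begin{gather}
E\int_0^\infty\Big\{|\delta\sigma^T\hat p|^2+|\hat q^TY|^2+\sum_j\int_{\R^n_0}\big[(\hat p^T\delta\theta_j)^2+(Y^T\hat r_j)^2\big]\nu_j(dz)\Big\}dt<\infty,\label{eq:L2}\\
E\int_0^\infty D^+\,dt<\infty,\label{eq:D}\\
E\int_0^\infty\sum_j\int_{\R^n_0}|W_j|\,\nu_j(dz)\,dt<\infty.\label{eq:W}
\end{gather}
Then $J(u)\le J(\hat u)$ for all $u\in\A$.
\end{theorem}

\begin{remark}\label{rem:printed}
Besides concavity and \eqref{eq:max}, the printed hypotheses of \cite[Theorem 4.1]{HOP} are the following, for all $u\in\A$:
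\begin{enumerate}
\item[(a)] condition \eqref{eq:tv}, with a finite expectation;
\item[(b)] condition \eqref{eq:L2} with $\sigma,\theta$ along $(X,u)$ in place of $\delta\sigma,\delta\theta$;
\item[(c)] $E|\nabla_vH_t(\hat X(t),\hat u(t))|^2<\infty$;
\item[(d)] $E\int_0^\infty|H_t(X(t),u(t))|\,dt<\infty$.
\end{enumerate}
Applying (b) to $u$ and to $\hat u$ gives \eqref{eq:L2}. We do not assume (c) or (d).
\end{remark}

\begin{remark}
Conditions \eqref{eq:D} and \eqref{eq:W} are the tacit ones. Given (d), condition \eqref{eq:D} holds as soon as the integral
\[
E\int_0^\infty\nabla_xH_t(\hat X,\hat u)^TY\,dt,
\]
called $-J_1$ in the proof in \cite{HOP}, converges absolutely. Condition \eqref{eq:W} is the absolute convergence of the integral called $I_4^\infty$ there.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $u\in\A$. The $N_j$ have no common jump times, so the product rule gives
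\[
dZ=\hat p^TdY+Y^Td\hat p+\tr(\delta\sigma^T\hat q)\,dt+\sum_j\int_{\R^n_0}W_j\,N_j(dz,dt).
\]
After we compensate the last term, the $dt$ terms add up to $D-\delta f$, by the definition of $H_t$. Since $Z(0)=0$,
\begin{equation}\label{eq:id}
Z(t)+\int_0^t\delta f\,ds=\int_0^tD\,ds+M(t),
\end{equation}
where $M=M_1+M_2$, $M_1(0)=M_2(0)=0$, and
\begin{align*}
dM_1&=(\hat p^T\delta\sigma+Y^T\hat q)\,dB+\sum_j\int_{\R^n_0}(\hat p^T\delta\theta_j+Y^T\hat r_j)\,\tilde N_j(dz,dt),\\
dM_2&=\sum_j\int_{\R^n_0}W_j\,\tilde N_j(dz,dt).
\end{align*}

Next fix $t$. For $0<\epsilon<1$ put $u_\epsilon=\hat u+\epsilon(u-\hat u)$ and $\eta=\epsilon/(1-\epsilon)$. Then
\[
(\hat X,u_\epsilon)=\epsilon\,(X,u)+(1-\epsilon)\,(\hat X-\eta Y,\hat u),
\]
so concavity gives
\[
Q_\epsilon:=\frac{H_t(\hat X,u_\epsilon)-H_t(\hat X,\hat u)}{\epsilon}
\ \ge\ \delta H+\frac{H_t(\hat X-\eta Y,\hat u)-H_t(\hat X,\hat u)}{\eta}.
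\]
As $\epsilon\downarrow0$ the right side tends to $D$, and $Q_\epsilon$ increases, again by concavity. By \eqref{eq:max}, each $Q_\epsilon$ has a finite, nonpositive conditional mean given $\mathcal{E}_t$. Monotone convergence yields
\begin{equation}\label{eq:sign}
E[D(t)\mid\mathcal{E}_t]\le0\quad\text{for a.e. }t.
\end{equation}

Finally, let $t\to\infty$ in \eqref{eq:id}. The martingale $M_1$ is bounded in $L^2$ by \eqref{eq:L2}, and the martingale $M_2$ has integrable total variation by \eqref{eq:W}. So $M$ converges a.s.\ to an integrable limit of mean zero. By \eqref{eq:f}, $\int_0^t\delta f\,ds$ converges to an integrable limit. By \eqref{eq:D}, $\int_0^tD\,ds$ converges in $[-\infty,\infty)$ to a limit with integrable positive part. Hence so does $Z$, and by Fubini's theorem and \eqref{eq:sign},
\[
E\Big[\lim_{t\to\infty}Z(t)\Big]+J(u)-J(\hat u)=\int_0^\infty E[D(t)]\,dt+E[M(\infty)]\le0 .
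\]
The first term is nonnegative by \eqref{eq:tv}, so $J(u)\le J(\hat u)$.
\end{proof}

\section{Examples}

Each example satisfies all the printed hypotheses listed in Remark \ref{rem:printed}, as well as one of \eqref{eq:D} and \eqref{eq:W}. In both, the candidate $\hat u=0$ is not optimal.

\begin{example}[Condition \eqref{eq:D} cannot be omitted]\label{ex:D}
Let $n=1$ and $U=[0,1]$. Take $\mathcal{E}_t$ trivial, so that controls are deterministic. Put $c(t)=\operatorname{sign}(B(1))\cos(t-1)\one_{\{t>1\}}$ and
\[
X(0)=0,\qquad b=v\one_{\{t\le1\}},\qquad\sigma=\theta=0,\qquad f=v\one_{\{t\le1\}}+c(t)(v-x).
\]
Let $\A$ consist of all controls that satisfy \eqref{eq:f}. For $t\ge1$ we have $X(t)=a:=\int_0^1u\,ds$, so the constant controls are admissible. Since $E[c(t)]=0$, we have $J(u)=a$.

Take $\hat u=0$, so that $\hat X=0$, and
\[
\hat p(t)=-1+\int_0^tc(s)\,ds,\qquad\hat q=\hat r=0 .
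\]
Then $H_t(x,v)=c(t)(v-x)$ is linear and \eqref{eq:adj} holds. Condition \eqref{eq:max} holds because $E[H_t(0,v)]=0$ for all $v$. For $t\ge1$,
\[
Z(t)=a\big(-1+\operatorname{sign}(B(1))\sin(t-1)\big),
\]
so $\limsup Z=0$ and (a) holds. The integrands in (b) and \eqref{eq:W} vanish. Condition (c) follows from $|c|\le1$, and (d) from $|H_t|\le|f|$.

Nevertheless $J(\hat u)=0<1=J(1)$. For $u=1$ we have $D=c$, which violates \eqref{eq:D}.
\end{example}

\begin{example}[Condition \eqref{eq:W} cannot be omitted]\label{ex:W}
We place the classical doubling strategy in the common jumps of $X$ and $\hat p$. Let $n=2$, $U=[0,1]^2$ and $\mathcal{E}_t=\mathcal{F}_t$, and admit all predictable $U$-valued controls. Let $\nu_1$ be the uniform probability on $\{-1,1\}^2$. Let $\tau$ be the first jump time of $N_1$ after time $1$ whose mark has $z_1\ne z_2$; it is finite a.s. Write $R$ for the rotation by a right angle and $e=(1,0)^T$. Put $X(0)=0$, $\sigma=0$, $\theta_2=0$ and
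\[
f=v_1\one_{\{t\le1\}},\qquad b=v_1\one_{\{t\le1\}}\,e,\qquad\theta_1=\one_{\{1<t\le\tau\}}\,z_1Rx .
\]
Then $J(u)=E[a]$, where $a=\int_0^1u_1\,ds$.

Take $\hat u=0$, so that $\hat X=0$. Put $\hat q=0$ and $\hat r_2=0$, and define $\hat p$ by
\[
\hat p(0)=-e,\qquad d\hat p=\int_{\R^2_0}\hat r_1\,\tilde N_1(dz,dt),\qquad
\hat r_1=\one_{\{1<t\le\tau\}}\,z_2R\hat p(t-).
\]
The functions $z_1$, $z_2$ and $z_1z_2$ have $\nu_1$-mean zero. Hence the compensators in the equations for $X$ and $\hat p$ vanish, and $H_t\equiv0$. This gives \eqref{eq:adj}, concavity, \eqref{eq:max}, (c), (d) and \eqref{eq:D}.

At time $1$ we have $X=-a\hat p$. A jump in $(1,\tau]$ multiplies $X$ by $I+z_1R$ and $\hat p$ by $I+z_2R$, so $X=-a\hat p$ throughout $[1,\tau)$. Since $x^TRx=0$ for all $x$, both $\hat p(t-)^T\theta_1$ and $Y(t-)^T\hat r_1$ vanish, which gives (b). For the same reason each jump in $(1,\tau]$ multiplies $Z$ by $1+z_1z_2$. Thus $Z(1)=-a$, the value doubles at each jump in $(1,\tau)$, and $Z=0$ from $\tau$ on. So (a) holds.

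Nevertheless $J(\hat u)=0$, while $J(u)=1$ when $u_1\equiv1$. For such a control the expectation in \eqref{eq:W} equals $\sum_{k\ge0}2^{-k}2^k=\infty$.
\end{example}

\section{The scalar case}

Example \ref{ex:W} needs two dimensions.

\begin{theorem}[Scalar state]\label{thm:scalar}
If $n=1$, Theorem \ref{thm:main} holds without condition \eqref{eq:W}.
\end{theorem}

\begin{proof}
We drop the index $j$. By the Cauchy--Schwarz inequality, $W=\delta\theta\,\hat r$ is a.s.\ integrable for $\nu(dz)dt$ on bounded time intervals. So \eqref{eq:id} still holds, and $M_2$ is a local martingale given by a pathwise integral.

It suffices to bound $Z$ from below by an integrable random variable. Indeed, by \eqref{eq:id}, \eqref{eq:f} and \eqref{eq:D}, the local martingale $M$ then has such a bound too. It is therefore a supermartingale that converges a.s.\ to an integrable limit, and $E[M(\infty)]\le0$ by Fatou's lemma. The rest of the proof of Theorem \ref{thm:main} is unchanged.

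In dimension one,
\[
Z(t-)W=\big(\hat p(t-)\,\delta\theta\big)\big(Y(t-)\,\hat r\big).
\]
By \eqref{eq:L2} this product is integrable for $\nu(dz)\,dt\,dP$, and hence so is $W\one_{\{Z(t-)\le-1\}}$. Put
\[
K(t)=M_1(t)+\int_0^t\!\int_{\R_0}W\one_{\{Z(s-)\le-1\}}\,\tilde N(dz,ds)+\int_0^t(D^+-\delta f)\,ds .
\]
Then $K^*=\sup_t|K(t)|$ is integrable, by Doob's inequality for $M_1$ and because the other two terms have integrable variation. By \eqref{eq:id},
\[
d(Z-K)=\int_{\R_0}W\one_{\{Z(t-)>-1\}}\,\tilde N(dz,dt)-D^-dt .
\]
Consequently, if $Z<-1$ on $[t,s)$, then $Z(t)\ge Z(s)-2K^*$. Given $t$ with $Z(t)<-1$, take for $s$ the first later time at which $Z\ge-1$, or let $s\to\infty$ if there is none. We obtain
\[
Z(t)\ge\min\Big\{-1,\ \limsup_{s\to\infty}Z(s)\Big\}-2K^*\qquad\text{for all }t\ge0 .
\]
The right side is integrable by \eqref{eq:tv}.
\end{proof}

\begin{corollary}[Full information]
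Suppose that $\mathcal{E}_t=\mathcal{F}_t$, and that $n=1$ or $\theta=0$. Then \cite[Theorem 4.1]{HOP} holds as printed, even without hypotheses \textup{(c)} and \textup{(d)}.
\end{corollary}

\begin{proof}
The proof of \eqref{eq:sign} used only concavity and \eqref{eq:max}. Under full information \eqref{eq:sign} says that $D\le0$, so \eqref{eq:D} holds. If $\theta=0$, then \eqref{eq:W} is trivial and Theorem \ref{thm:main} applies. If $n=1$, apply Theorem \ref{thm:scalar}.
\end{proof}

Examples \ref{ex:D} and \ref{ex:W} show that neither assumption of the corollary can be dropped.

\end{document}
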